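# Self-Healing First-Order Distributed Optimization with Memory Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed optimization algorithm is *self-healing* if it finds the minimizer from every initial state. We show that, at any fixed accuracy, self-healing requires no state that grows with time or with the network. We consider smooth, strongly convex costs on $\mathbb R^d$ with condition ratio $\kappa$ and a known scale $R$, and synchronous agents that can address their links separately. We construct a deterministic first-order algorithm that uses $O(d\log(2\kappa R/\varepsilon))$ bits per link and needs no identifiers, leader, or bound on the number $n$ of agents. On every connected undirected network, and from every initial state, all outputs settle on one point within $\varepsilon$ of the minimizer after $n^{O(1)}\kappa\log(2\kappa R/\varepsilon)$ steps. A variant tolerates packet loss with bounded bursts. In the same model, every function of finite-valued inputs that initialized finite-state agents can compute can also be computed with self-healing. The unavoidable price is that, on large networks, the internal states of such an optimizer cannot always come to rest.

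## I. Introduction

Consider $n$ agents on a communication network, where agent $i$ can evaluate the gradient of a private cost $f_i$. Every agent should learn

$$x_{\rm opt}=\arg\min_{x\in\mathbb R^d}\sum_{i=1}^n f_i(x).\tag{1}$$

In long-running systems, such as sensor networks and robot swarms, memories get corrupted, costs change, and agents come and go. Many first-order methods for (1), including those analyzed in [3], rely on a conserved quantity and do not recover from such events.

Donato Ridgley, Freeman, and Lynch [1], [2] removed this dependence on initialization. Their self-healing methods have an internal state that grows linearly in time, which they identify as the price of communicating a single variable. Communicating a second variable stops that growth, but another kind remains. As we show below, any self-healing method that settles at an equilibrium, or on a ramp, needs $\Omega(\log n)$ bits per agent even at fixed accuracy. A device built for such a method fails once enough copies of it join the network. This raises a basic question: *can one fixed finite-state device be self-healing on networks of every size?*

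Hendrickx, Olshevsky, and Tsitsiklis [4] showed that deterministic anonymous finite automata can compute quantized averages, provided that they start in a prescribed state. Recovery from arbitrary states is known in distributed computing as self-stabilization [5]. The general deterministic methods for anonymous networks use memory that grows with $n$ [6], [7].

The closest work to ours is that of Itkis and Levin [8], [9]. They stabilize general computations with constant memory, even asynchronously. Their removal of pointer cycles is deterministic and uses Thue sequences, but their computations rely on a leader elected with random bits. Other deterministic constant-memory results assume a ring of prime size with a sequential scheduler [10], or a distinguished agent [11]. In our model a leader cannot be elected [12]. The agents cannot even recover a common clock modulo two [13], so they cannot schedule a periodic global restart.

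We answer the question affirmatively. The agents organize themselves into trees, and each tree runs gradient descent on its own share of (1). Trees merge until all of them obtain the same answer, which is then correct for the whole network. Two mechanisms make this work.

- A signal whose density approximates $(\sqrt5-1)/2$ certifies that a tree has a root. Without a root, integrators that monitor the signal drift and overflow.
- Each tree encodes its data in the period of its schedule. Neighboring trees with different periods are forced to meet.

The first mechanism adapts ideas from aperiodic tilings, namely Kari's averaging argument [14] and Labbé's floor-function tilings [15]. The second is related to rendezvous with prime speeds [16]. We also use the familiar techniques of local checking [19] and of treating a tree as a Turing tape [9].

Our model differs from that of [1]. Links are bidirectional and separately addressed, so the algorithm is not a Laplacian method. Its healing time is a polynomial of large degree in $n$. The result determines what is possible, and we do not propose it as a practical replacement for [1].

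## II. Preliminaries and Main Results

### A. Notation and terminology

Subscripts index agents or memory cells, and superscripts index time. Agent $i$ has degree $\delta_i$ and numbers its links with *ports* $1,\dots,\delta_i$ in an arbitrary way.

An *algorithm* specifies, for each degree $\delta$, a finite state set $Q_\delta$ and deterministic rules of the following form. The state $w_i^k$ determines an output $x_i^k$, one message per port, and a query point. The next state is determined by $w_i^k$, the messages received on each port, and the gradient of $f_i$ at the query point. The rules do not depend on the graph, on $n$, or on $i$. This is the model of [4] with a gradient oracle added.

The algorithm uses $B$ *bits per link* if its messages have at most $B$ bits and $\log_2|Q_\delta|\le B\delta$ for every $\delta$. It is *self-healing with accuracy $\varepsilon$* if, for every admissible problem and every initial state, $\|x_i^k-x_{\rm opt}\|\le\varepsilon$ for all $i$ and all large $k$.

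### B. Assumptions

**(A1)** Each $f_i$ is $m$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_i(0)\|\le mR$. The constants $d,m,L,R$ and the accuracy $\varepsilon\in(0,R]$ are known. We put $\kappa=L/m$ and $\Lambda=\log_2(2\kappa R/\varepsilon)$.

**(A2)** The graph is simple, undirected, and connected, with $n\ge3$.

**(A3)** The agents update synchronously and messages are delivered. Section V allows losses.

*Remark 1.* Any finite sequence of corruptions, arrivals, departures, and cost changes leaves the network in some state. Our results apply from that moment, provided that the assumptions hold for the resulting problem.

### C. Results

**Theorem 1 (Optimization).** *There are an absolute constant $C$ and, for each choice of $d,m,L,R,\varepsilon$, an algorithm with at most $Cd\Lambda$ bits per link that has the following property. Under (A1)–(A3), from every initial state, there is a point $\hat x$ with $\|\hat x-x_{\rm opt}\|\le\varepsilon$ such that*

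$$x_i^k=\hat x\qquad\text{for all } i\text{ and all }k\ge Cn^C\kappa\Lambda .$$

For the next result, replace the gradient oracle by a read-only input $\theta_i$ from a finite alphabet. Let $\varphi$ map words of length at least three to a finite set. An algorithm *computes* $\varphi$ if, on every network, all outputs eventually remain equal to $\varphi(\theta_1,\dots,\theta_n)$.

**Theorem 2 (Self-healing costs no computational power).** *Under (A2)–(A3), the following are equivalent:*

1. *Some algorithm computes $\varphi$ when each agent starts in a prescribed state that depends only on its degree.*
2. *Some algorithm with a constant number of bits per link computes $\varphi$ from every initial state.*
3. *The function $\varphi$ depends only on the proportions of the letters and is computable in deterministic linear space.*

*If one machine computes such a $\varphi$ in both linear space and polynomial time, as for majority, then the healing time can be made polynomial in $n$.*

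For comparison, [4] proves that dependence on proportions is necessary, and it computes, with initialization, the functions described by finitely many rational linear inequalities.

**Theorem 3 (Necessary costs).** *Let $\varepsilon<R/4$. Suppose that an algorithm is self-healing with accuracy $\varepsilon$, under (A1)–(A3), on all rings with at most $n$ agents.*

1. *We have $|Q_2|\ge(R/\varepsilon)^d$.*
2. *There are quadratic costs on the $n$-ring such that, in every execution and for every large $k_0$, at least $\sqrt{(n-1)/6}$ of the sequences $(w_i^k)_{k\ge k_0}$ are distinct.*

By part 1, the number of bits per link in Theorem 1 is optimal up to a constant factor whenever $R/\varepsilon>\max\{4,\kappa\}$.

By part 2, a steady state of period $P$ requires $|Q_2|^P\ge\sqrt{(n-1)/6}$. An equilibrium therefore needs $\Omega(\log n)$ bits. So does a ramp like that of [1], stored in modular arithmetic, because a ramp is determined by two consecutive states.

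## III. Synthesis of a Finite-State Self-Healing Algorithm

### A. A beacon that needs a source

Corrupted parent pointers can form a cycle, which looks locally like a long path to a root. We first build a device that tells the two apart.

Consider a directed ring of $\ell\ge2$ cells, in which cell $j$ reads cell $j-1$. Cell $j$ stores a constant bit $c_j$, the last two values of a bit stream $u_j$, the last three values of a bit stream $v_j$, and three integrators $A_j,G_j,H_j\in\{-4,\dots,4\}$. An ordinary cell updates by

$$\begin{aligned}
u_j^{k+1}&=u_{j-1}^{k-1},\qquad v_j^{k+1}=v_{j-1}^{k-1-c_j},\\
A_j^{k+1}&=A_{j-1}^k+u_{j-1}^k-c_j,\\
G_j^{k+1}&=G_{j-1}^k+v_{j-1}^k+c_jv_{j-1}^{k-1}-1,\\
H_j^{k+1}&=H_j^k+u_j^k-v_j^k .
\end{aligned}\tag{2}$$

A *source* cell instead sets $u_j^{k+1}=v_j^{k+1}=u_{j-1}^{k-1}$ and sets its integrators to zero.

A cell has a *glitch* if an integrator would leave its range, in which case it is set to zero. It also has a glitch whenever these registers are overwritten from outside.

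Each cell has a further register $z_j\in\{0,1,2\}$, which is never overwritten. The cell is *lit* if $z_j=2$ and *dark* otherwise. It sets $z_j^{k+1}=0$ if it has a glitch at step $k$, or if it is ordinary and its predecessor is dark. Otherwise $z_j^{k+1}=\min\{z_j^k+1,2\}$. We call the whole device a *beacon*.

**Lemma 1.**

*(a) Suppose that the ring has exactly one source. There are register values, computable from $\ell$ in space $O(\ell)$ and polynomial time, with the following property. If they are loaded into all cells simultaneously and no further overwrite occurs, then every cell is lit from $2\ell$ steps later onward.*

*(b) Suppose that the ring has no source. Whatever the initial state and the overwrites, every cell is dark from step $40\ell^3$ onward.*

*Proof.* (a) Number the cells $0,\dots,\ell-1$, starting at the source. Let $\alpha=(\sqrt5-1)/2$, so that $\alpha^2+\alpha=1$. Define

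$$\rho=\lfloor\alpha\ell\rfloor/\ell,\qquad Y(k)=\lfloor\rho k\rfloor,\qquad y(k)=Y(k)-Y(k-1).$$

Take $c_j=y(j)$ and

$$\begin{aligned}
u_j^k&=y(k-2j),\qquad v_j^k=y(k-2j-Y(j)),\\
A_j^k&=Y(k-j)-Y(k-2j)-Y(j),\\
G_j^k&=Y(k-j)-Y(k-2j-Y(j))-j,\\
H_j^k&=Y(k-1-2j)-Y(k-1-2j-Y(j))-Y(Y(j)).
\end{aligned}\tag{3}$$

Substitution, using $Y(j)=Y(j-1)+c_j$, verifies (2) for $j\ge1$. The source rule holds because $y$ has period $\ell$.

For all integers $s,t$ we have $Y(s+t)-Y(s)-Y(t)\in\{0,1\}$. Hence $A_j^k,H_j^k\in\{0,1\}$. Also $|\rho^2+\rho-1|\le\sqrt5/\ell$, so

$$|G_j^k|<1+|\rho(j+Y(j))-j|\le1+j\,|\rho^2+\rho-1|+\rho<4 .$$

Thus no glitch follows the loading of (3) at $k=0$, and cell $j$ is lit from time $2(j+1)$ onward. The values can be computed in integer arithmetic, since $\lfloor\alpha\ell\rfloor$ is the largest integer $t$ with $t^2+t\ell\le\ell^2$.

(b) Suppose that steps $0,\dots,T-1$ have no glitch. Let $\bar u_j,\bar v_j$ be the averages over these steps. Put $\nu=\bar v_0$ and $\gamma=\ell^{-1}\sum_jc_j$.

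The stream $v_j$ is $v_{j-1}$ delayed by at most three steps, so $|\bar v_j-\nu|\le3\ell/T$ for every $j$. Sum the equation for $H$ over time, and sum those for $A$ and $G$ over time and around the ring. This gives

$$|\bar u_j-\bar v_j|\le\frac8T,\qquad
\Big|\frac1\ell\sum_j\bar u_j-\gamma\Big|\le\frac8T,\qquad
\Big|\frac1\ell\sum_j(1+c_j)\bar v_{j-1}-1\Big|\le\frac9T .$$

Therefore $|\nu-\gamma|\le(3\ell+16)/T$ and $|(1+\gamma)\nu-1|\le(6\ell+9)/T$, and so

$$|\gamma^2+\gamma-1|\le(12\ell+41)/T .$$

The left side is an integer multiple of $\ell^{-2}$. It is nonzero because $\alpha$ is irrational. Hence $T\le33\ell^3$, and some cell $j$ has a glitch at a step $k\le33\ell^3$.

That cell is dark at times $k+1$ and $k+2$. If a cell is dark throughout $[s,s']$, then its successor is dark throughout $[s+1,s'+2]$. So cell $j+t$, with indices modulo $\ell$, is dark throughout $[k+1+t,\;k+2+2t]$ for every $t\ge0$. For $t\ge\ell$, the intervals for $t$ and $t+\ell$ overlap. All cells are therefore dark from time $k+2\ell$ onward. ∎

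### B. Computing on a tree

Agent $i$ holds cells $(i,0),\dots,(i,\delta_i)$. Given a set $F$ of edges, define the successor of cell $(i,a)$ as follows. If port $a$ of $i$ lies on an edge of $F$ whose other end is port $a'$ of $i'$, the successor is $(i',a'+1)$. Otherwise it is $(i,a+1)$. Second indices are cyclic within each agent.

The successor map is a permutation. Adding an edge between two of its cycles joins them. Thus the cells of a tree on a set $S$ of agents form one ring, of length

$$\ell(S)=\sum_{i\in S}(\delta_i+1),\qquad 2|S|\le\ell(S)\le n^2 .$$

If the tree has root $r$, we also regard this ring as a *line* from the first cell $(r,1)$ to the last cell $(r,0)$. Consecutive cells belong to the same agent or to neighbors in the tree. The agents can therefore run any one-dimensional cellular automaton on the line in real time. Our *line program* is such an automaton, built from five tools.

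**Head.** A head carrying a word of data moves at most one cell per step. With $b$-bit words it simulates a Turing machine with $\Theta(b\ell)$ tape squares. It can use the oracle and the output register of the agent that it is visiting.

**Restart.** The root blanks the first cell, puts a head there, and marks it. A cell whose predecessor is marked updates as if it and its successor were blank, and takes over the mark. A marked cell treats its successor as blank. Old contents cannot cross the mark. Hence the cells that it has reached, including the first cell, evolve exactly as if the whole line had been blank.

**Simultaneous write.** The head prepares values in spare registers. A firing-squad automaton [18], which makes all cells of a line fire at the same step within $O(\ell)$ steps, copies them to their destination and becomes blank again.

**Alarm.** Cell $j$ holds digit $j$ of the time since the restart, delayed by $j$ steps so that carries can travel. Once the head has written a target time, a comparison bit travels with the carries and returns to the first cell. Its delay is a known function of $\ell$ of size $O(\ell)$. The head can thus arrange a signal at the first cell at an exact later time.

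**Watchdog.** Fix positive integers $e$ and $N$. For $t=1,\dots,e$, fold a cyclic shift register of length $\omega_t=1+2t\,e!\,\ell$ out and back along the line, with one inverter in the first cell. This takes a number of bits per cell that depends only on $e$. The lengths are pairwise coprime: a prime dividing $\omega_t$ and $\omega_{t'}$ divides $t-t'$, hence $e!$, which is impossible.

The bit after the inverter satisfies $\xi^{k+\omega_t}=1-\xi^k$, so the set of times at which it changes is nonempty and $\omega_t$-periodic. The first cell counts the times at which all $e$ bits change together. It *fires* when the count reaches $N+1$.

On a fixed line that is not restarted, stray marks disappear within $\ell$ steps. By the Chinese remainder theorem, the watchdog then fires within $(N+2)\prod_t\omega_t$ steps, whatever its contents. After a restart, register $t$ changes only at times congruent to $1$ modulo $\omega_t$, so the watchdog is silent for at least $N\ell^e$ steps.

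When an exponential delay is needed, we use the overflow of an $\ell$-digit counter as the watchdog. In base $K$, it fires within $O(K^\ell)$ steps from any contents, and it is silent for $K^\ell$ steps after a restart.

Situations that cannot arise after a restart, such as two heads colliding, are resolved arbitrarily, without touching the marks or the watchdog.

### C. The algorithm

A *tree procedure* with positive integer parameters $(b,N,\mu)$ is a head program with $b$-bit words. On the line of any rooted tree $S$, it halts within $N\ell^\mu$ steps. It returns a *label* $\lambda(S)\in\{0,1\}^b$ and a *key* $\chi(S)\in\{0,\dots,\ell^\mu\}$. Both must be independent of the choice of tree and root on $S$.

Theorems 1 and 2 will follow from one statement.

**Proposition 1.** *For every tree procedure there is an algorithm with $O(b+\log N)$ bits per link that behaves as follows under (A2)–(A3). From every initial state, after $Nn^{O(1)}$ steps, the agents form a fixed partition into trees that all have the same $\ell$, $\chi$, and $\lambda$. From then on, every agent outputs this label. The implied constants depend only on $\mu$.*

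*If the procedure is only known to halt, the same holds with $O(b)$ bits per link after finitely many steps.*

We now describe the algorithm. Each agent keeps a list of ports, which it regards as its tree edges. It either points to a parent through a listed port or is a *root*. An edge is *matched* if both ends list it and exactly one end points to the other.

Every cell runs the line program and two beacons, called *main* and *spare*. A root works in episodes, called *stays*, each of which begins with a restart of the line program.

> **Algorithm 1: One stay of a root $r$ with tree $S$**
>
> 1. Run the tree procedure, and write $\lambda(S)$ to every output register in $S$. Put $\beta=1$ if some agent of $S$ sees a neighbor whose output is lexicographically smaller than $\lambda(S)$, and $\beta=0$ otherwise. Compute the length $p$ in (4), and set the alarm.
> 2. Load the spare beacon as in Lemma 1(a). Wait $2\ell$ steps.
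> 3. Erase the root's record, defined below. Load the main beacon, wait $2\ell$ steps, and remove the head.
> 4. Be *open* until $\delta_r+1$ of the $p$ steps remain. Then *propose* through ports $1,\dots,\delta_r$, one per step. In the last step, *leave*.

**Length of a stay.** Let $q$ be the $M$-th prime, where $M=2\ell^{\mu+1}+2\chi+\beta$. Then $q>\ell$. Also $q$ determines $(\ell,\chi,\beta)$, because $2\chi+\beta<2(\ell+1)^{\mu+1}-2\ell^{\mu+1}$. Put

$$p=Nq^t,\qquad\text{where } q^t \text{ is the least power of } q \text{ with } q^t\ge\tau(\ell).\tag{4}$$

Here $\tau(\ell)=\ell^{\mu'}$. If the procedure is only known to halt, then it halts within $2^{O(b\ell)}$ steps, and we take $N=1$ and $\tau(\ell)=K^\ell$ with $K=2^{O(b)}$.

Choose $\mu'$ or $K$ large enough that steps 1–3 take fewer than $N\tau(\ell)/2$ steps, the alarm is set in time, and the root is open for at least $N\ell$ steps. This is possible because $\ell\ge2$ and because computing (4) from $q$ takes time polynomial in $\ell$ and the number of digits of $p$. Then choose the watchdog to be silent for longer than every possible $p$ after a restart. All registers fit in $O(b+\log N)$ bits per cell.

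**Changes of structure.** There are three rules.

- *Reset.* An agent empties its list, becomes a root, and begins a stay in any of these cases:
  - **(R1)** it lists an unmatched edge;
  - **(R2)** it is not a root, and one of its cells is dark in both beacons;
  - **(R3)** it is a root, and its watchdog fires.
- *Merge.* If a root proposes to an open root, both list the edge and the proposer points along it. The open root accepts all simultaneous proposals and begins a new stay.
- *Move.* A leaving root points along the first listed port that cyclically follows its stored arrival port. The neighbor there becomes the root, stores its own end of this edge as its arrival port, and begins a stay. A leaving root with an empty list begins a new stay in place.

Reset takes priority. Each party to a merge or move performs its own half unless it resets. Every rule uses only an agent's state and the current messages from its neighbors.

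**Wiring.** The line program and the spare beacon use the listed edges. The spare beacon has a source at $(r,1)$ for every root $r$. The main beacon is wired in the same way, except as specified by a *record* that each root keeps of the event that began its stay.

- After a move from $r$ to $r'$, the main source stays at $(r,1)$ instead of passing to $(r',1)$.
- After a merge, the main beacon ignores the new edges, and the proposers keep their sources.
- After a reset, or a new stay in place, the record is empty.

Only a root and its children consult its record. Two consequences will be used. A move or merge does not disturb the main beacon before step 3 of the new stay. A component with no root and no unmatched listed edge has no source in either beacon.

## IV. Stabilization and Convergence Time

### A. Resets stop

A *component* is a connected component of the graph of matched edges. Each matched edge is the parent edge of exactly one of its ends. Counting edges shows that a component has at most one root, and that a component with a root is a tree.

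Fix a component $S$ at some time. Until the current stay of its root ends, the first change that any member makes to its list or pointer is a reset. If $S$ has no root, this holds without a time limit. When an agent resets, its remaining tree neighbors reset at the next step by (R1). This proves the following fact.

**(P)** *A reset in $S$ reaches every member within $|S|-1$ further steps, unless the stay of the root ends first.*

Call a stay *genuine* if it was begun by one of the three rules, rather than being in progress at time $0$. Its tree is the component of its root when it begins. Call a genuine stay *good* if no agent of its tree resets during it, including at its last step.

**Lemma 2.**

*(a) A good stay follows Algorithm 1. A genuine stay that is not good ends with a reset of its root before step 4.*

*(b) A stay begun by a reset is good. So is a stay begun by a move or merge in which all participating stays were good.*

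*Proof.* (a) Let $S$ be the tree. Consider a reference run of the line program and the spare beacon on $S$, with resets disabled and with the same readings of neighbors' outputs. By the restart property, this run follows Algorithm 1 and its watchdog is silent. Let $k_1$ be the time at which it finishes step 2. By Lemma 1(a), its spare beacon is lit from $k_1$ onward.

During the stay, every agent of $S$ that has not yet reset agrees with the reference run. To see this, note that an agent survives a step only if its listed edges are exactly its edges in $S$ and none of its tree neighbors has reset earlier. By induction, its update then uses reference values.

Suppose that the first reset in $S$ occurs during the stay, at a step $k\ge k_1$. At that step all listed edges in $S$ are matched, the spare beacon is lit, and the watchdog is silent. None of (R1)–(R3) applies, a contradiction.

Hence either the stay is good, or a reset occurs before $k_1$. In the second case, (P) shows that the root resets before $k_1+|S|$. Until then it follows the reference run, in which step 3 takes at least $2\ell$ steps. So it never reaches step 4.

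(b) After a reset, the tree is a single root with an empty list and a restarted watchdog. None of (R1)–(R3) can apply during its stay.

After a move or merge of good stays, the new tree is the union of the old ones, and all its listed edges are matched. Each old stay completed step 3, so its main beacon is lit and follows (3). The record preserves its ring and its source.

The old line programs have no head or firing-squad signal left. Cells ahead of the new restart mark therefore overwrite neither beacons nor outputs. So the main beacon remains lit until $k_1$, and no reset occurs before $k_1$. By the proof of (a), the stay is good. ∎

The time bounds below refer to procedures that halt within $N\ell^\mu$ steps. For procedures that merely halt, the same arguments give finite bounds.

**Lemma 3.** *From some time $k_*\le Nn^{O(1)}$ onward, every agent belongs to the tree of a good stay.*

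*Proof.* Consider a stay in progress at time $0$. As long as it lasts and no agent of its component resets, its line is fixed, so its watchdog fires within $Nn^{O(1)}$ steps. If an agent resets earlier, (P) applies. All such stays therefore end within $Nn^{O(1)}$ steps.

Any later stay is begun by a reset, or by genuine stays that reached step 4. By Lemma 2, it is good. The earlier genuine stays that are not good end within a further $N\tau(n^2)$ steps. After that time every root is in a good stay, and the members of its tree remain in trees of good stays forever.

It remains to consider a component that has no root at that time. If a member lists an unmatched edge, it resets at once. Otherwise, until the first reset, both beacons run on fixed rings of length at most $n^2$ without sources. By Lemma 1(b), a reset occurs within $40n^6+1$ steps. By (P), all members reset within $n$ more steps, and each begins a good stay. ∎

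### B. The final trees agree

*Proof of Proposition 1.* After $k_*$ the partition into trees changes only through merges, and so at most $n-1$ times. Let $\bar p\le Nn^{O(1)}$ bound the length of every good stay.

Consider an interval without merges that begins at $k\ge k_*$. By time $k+\bar p$, every agent outputs the label of its tree, and later writes do not change it. From time $k+2\bar p$, the bit $\beta$, the prime $q(S)$, and the stay length $p(S)$ are therefore constant for each tree $S$.

The move rule takes the root around a closed walk that traverses each tree edge once in each direction. This walk comprises $E(S)=\max\{1,2|S|-2\}\le\ell(S)$ stays. The position and mode of the root are thus periodic, with period

$$P(S)=E(S)\,p(S).$$

All these periods are multiples of $N$. The least common multiple of any two is at most some $\bar P\le Nn^{O(1)}$.

Whether two adjacent trees merge at a given step depends only on the positions and modes of their roots. Hence, if no merge occurs by time $k+2\bar p+\bar P$, none ever occurs. The partition and the outputs are therefore final after $Nn^{O(1)}$ steps.

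Suppose that two final trees $S,S'$ are joined by an edge $\{i,i'\}$, with $i\in S$, and that $q(S)<q(S')$. The prime $q(S')$ divides neither $q(S)$ nor $E(S)$, since $E(S)<q(S)$. By (4),

$$g:=\gcd\big(P(S),P(S')\big)\le N\,E(S')\le N\ell(S').$$

Agent $i$ proposes to $i'$ at every time in some arithmetic progression with difference $P(S)$. Modulo $P(S')$, this progression covers a whole residue class modulo $g$. In each period $P(S')$, agent $i'$ is an open root for at least $N\ell(S')\ge g$ consecutive steps. Some proposal therefore finds it open, and the trees merge. This contradicts the finality of the partition.

By connectivity, all final trees have the same $q$, and hence the same $(\ell,\chi,\beta)$. A tree with the least label has $\beta=0$, so every tree has $\beta=0$. No tree then has a neighbor with a smaller label, and all labels are equal. ∎

### C. Optimality of the output

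*Proof of Theorem 1.* For a set $S$ of $s$ agents, let $F_S=s^{-1}\sum_{i\in S}f_i$. By (A1), its minimizer $x_S$ satisfies $\|x_S\|\le R$. Put

$$t=\lceil\log_2s\rceil,\qquad \eta=\frac{\varepsilon}{8\kappa^2\sqrt d},\qquad J=\Big\lceil2\kappa\ln\frac{2\kappa R}{\varepsilon}\Big\rceil .$$

The tree procedure starts from $x=0$ and performs $J$ iterations of

$$\zeta_i=\operatorname{round}\!\Big(\frac{\nabla f_i(x)}{L\eta}\Big),\qquad
x^+=x-\eta\Big\lfloor2^{-t}\sum_{i\in S}\zeta_i\Big\rfloor ,\tag{5}$$

with coordinatewise rounding. Its label encodes the last iterate $\hat x_S\in\eta\mathbb Z^d$, and its key is zero. Both depend only on $S$.

*Accuracy.* Iteration (5) is a gradient step on $F_S$ with step size $s/(2^tL)\in(1/(2L),1/L]$, plus an error of norm at most $2\eta\sqrt d$. Therefore

$$\|x^+-x_S\|\le\Big(1-\frac1{2\kappa}\Big)\|x-x_S\|+2\eta\sqrt d .$$

It follows that all iterates have norm at most $3R$, and that

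$$\|\hat x_S-x_S\|\le Re^{-J/(2\kappa)}+4\kappa\eta\sqrt d\le\varepsilon/\kappa .$$

In particular, $\|\nabla F_S(\hat x_S)\|\le m\varepsilon$.

*Implementation.* The sum in (5) may be too large for one cell, so we store it as $2^tW+\sum_{j<t}2^jB_j$. The head holds $W\in\mathbb Z^d$, and cell $j$ holds $B_j\in\{0,1\}^d$. To add $\zeta_i$, the head fetches it as a carry $\zeta$ and visits cells $0,\dots,t-1$. At cell $j$ it replaces $(\zeta,B_j)$ by the quotient and remainder of $\zeta+B_j$ on division by two. It then adds the remaining carry to $W$. After all agents have been visited, $W$ is exactly the floor in (5).

One iteration takes $O(\ell^2)$ steps, and marking the first $t$ cells takes time polynomial in $\ell$. We may therefore take $N=O(J)=O(\kappa\Lambda)$ and an absolute constant $\mu$.

*Word length.* All queried gradients have norm at most $4LR$. Hence $x/\eta$, $W$, and the carries are integer vectors of norm at most $U\sqrt d$, where $U=40\kappa^2R/\varepsilon$. There are $(O(U))^d$ such vectors, because their $1$-norm is at most $Ud$. These vectors and the iteration counter fit in $b=O(d\Lambda)$ bits.

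*Conclusion.* Proposition 1 gives the stated memory and time bounds, and a partition in which every $\hat x_S$ equals one point $\hat x$. Then

$$\Big\|\frac1n\sum_i\nabla f_i(\hat x)\Big\|\le\sum_S\frac{|S|}n\|\nabla F_S(\hat x)\|\le m\varepsilon .$$

Strong convexity yields $\|\hat x-x_{\rm opt}\|\le\varepsilon$. ∎

*Proof of Theorem 2.* Clearly 2 implies 1.

Assume 1. As in [4, Theorem 3.1], renaming the agents shows that $\varphi$ is symmetric. Repeating a word around a consistently oriented ring leaves every agent's trajectory unchanged. Hence $\varphi$ depends only on proportions. A Turing machine can simulate the $n$-ring for $|Q_2|^n$ steps in space $O(n)$. The execution is periodic by then, so its outputs have their final value. This proves 3.

Assume 3, and let the alphabet have $\mu$ letters. The tree procedure counts their occurrences $s_1,\dots,s_\mu<\ell$ and returns the key $\sum_js_j\ell^{j-1}$. Its label is the value of $\varphi$ on a word with $3s_j$ copies of each letter $j$. Words of constant size suffice, since $\varphi$ is computable in linear space.

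By Proposition 1, the final trees have equal lengths and keys, and so equal counts. Each therefore has the same proportions as the whole network, and the common label is correct. If the machine for $\varphi$ runs in polynomial time, the polynomial bound of Proposition 1 applies, after increasing its parameter $\mu$ if necessary. ∎

### D. Why the states cannot come to rest

The next proof uses cutting and pasting, as in the lower bounds for silent stabilization [17].

*Proof of Theorem 3.* Use a consistently oriented ring with costs $f_i(x)=\frac m2\|x-\theta_i\|^2$, where $\|\theta_i\|\le R$.

For part 1, take all $\theta_i$ equal. The possible outputs must cover the ball of radius $R$ to within $\varepsilon$. Comparing volumes gives the bound.

For part 2, put $\theta_i=0$ for $i\le\lfloor n/2\rfloor$, and let the other $\theta_i$ equal one vector of norm $R$. Then $\|x_{\rm opt}\|\ge R/2$. For large $k_0$, all outputs from time $k_0$ onward therefore have norm greater than $\varepsilon$. Write $\xi_i=(w_i^k)_{k\ge k_0}$.

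Consider the pairs $(\xi_i,\xi_{i+1})$ for $i=1,4,7,\dots$ up to $\lfloor n/2\rfloor$. There are at least $(n-1)/6$ of them. Suppose that two coincide, at $i<i'$. Close agents $i+1,\dots,i'$ into a ring of their own, starting from their states at time $k_0$. Each receives the same messages as before, so its output has norm greater than $\varepsilon$ forever. But the minimizer on this ring is $0$, a contradiction. The pairs are therefore distinct, which proves the claim. ∎

*Remark 2.* Some aperiodic mechanism like that of Lemma 1 is unavoidable. Take any algorithm that is self-healing on all rings with $\varepsilon<R/4$. Consider its space-time diagrams on $\mathbb Z^2$ in which every $\theta_i$ is zero and every output has norm greater than $\varepsilon$. These diagrams are defined by finitely many local constraints. One exists, by compactness applied to the executions above. None is periodic in space, since it would be an incorrect execution on a ring. Every such algorithm thus defines an aperiodic tile set.

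## V. Self-Healing Under Packet Loss

Finitely many lost packets are covered by Remark 1. Persistent loss can also be tolerated when its bursts are bounded.

**Corollary 1.** *Suppose that each link delivers, in each direction, at least one of every $D$ consecutive packets, where $D$ is known. Then Theorem 1 holds with the memory and time bounds multiplied by $O(D)$. No acknowledgments or assumptions on the distribution of losses are needed.*

*Proof.* Each agent stores its last $D$ simulated states, and each packet contains the messages of all of them. The receiver keeps, for each port, a buffer indexed by age. It shifts the buffer at every step and overwrites it when a packet arrives.

After $D$ steps, the neighbor's message from time $k+1-D$ is always available at step $k$, because it was included in $D$ consecutive packets. The agent computes $w_i^{k+1}$ from $w_i^{k+1-D}$ and these messages. This produces $D$ interleaved lossless executions, and Theorem 1 applies to each.

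Each agent outputs the lexicographically least of the outputs of its $D$ stored states. Once all the executions have healed, this value is constant, common to all agents, and within $\varepsilon$ of $x_{\rm opt}$. ∎

## VI. Summary and Future Work

On synchronous undirected networks with separately addressed links, one deterministic finite-state design solves smooth, strongly convex distributed optimization to a prescribed accuracy from every initial state, whatever the size of the network. Its healing time is polynomial in the number of agents and linear in the number of digits. In this model, self-healing also leaves the class of computable functions unchanged. What must be given up is convergence of the internal states to an equilibrium or a ramp.

We have not tried to reduce the exponent of $n$, and it would be valuable to approach the healing time of linear methods with memory independent of $n$. We have also not treated directed graphs, agents that observe only a Laplacian sum of messages, or unbounded bursts of packet loss. The last of these would require a different beacon, because ours depends on exact delays.
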